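# Shuffling Beats Both Gradient Descent and SGD Beyond Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Lipschitz smoothness, the worst-case guarantees for random reshuffling improve on SGD only where full gradient descent is already at least as fast. We show that this changes when curvature can grow with the gradient norm. For nonconvex $\ell$-smooth finite sums with $n$ components and bounded variance, the largest curvature enters the complexity of shuffling additively, with no factor of $n$. We also prove lower bounds for gradient descent and mini-batch SGD under every prescribed schedule of stepsizes and batch sizes. Together, these results show that random reshuffling with a constant stepsize can be $n$ times faster in the worst case than all of these methods. The factor $n$ is the largest possible, and under Lipschitz smoothness the advantage is at most a constant. The main tool is a deterministic descent inequality that holds for every data order, even when the curvature changes by a large factor within one epoch.

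## 1 Introduction

There are three standard ways to apply the gradient method to a sum of $n$ functions. To find an $\epsilon$-stationary point of a Lipschitz smooth problem, gradient descent (GD) uses $\mathcal O(n\epsilon^{-2})$ component gradients. SGD with independent samples uses $\mathcal O(\epsilon^{-4})$ (Ghadimi and Lan, 2013). Random reshuffling, the usual choice in practice, uses $\mathcal O(n\epsilon^{-2}+\sqrt n\,\epsilon^{-3})$ (Mishchenko et al., 2020; Nguyen et al., 2021).

These bounds never rank shuffling first. The term $\sqrt n\,\epsilon^{-3}$ is the geometric mean of the costs of GD and SGD, so it cannot be below both. Safran and Shamir (2021) observed a similar problem for strongly convex quadratics: shuffling overtakes SGD only once there are enough epochs for GD to converge.

He et al. (2025) extended the theory of shuffling to $\ell$-smooth problems, whose Hessian is bounded by a sub-quadratic function $\ell$ of the gradient norm. Their analysis replaces the Lipschitz constant by a bound on the curvature of the whole run, so the ranking stays the same. We ask whether the loss of Lipschitz smoothness can itself make shuffling the best of the three methods, and we prove that it can.

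The problem is
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\}.\tag{P}$$
Let $\Delta$ bound the initial gap and $\sigma^2$ the gradient variance. Let $G$ be the gradient bound implied by $\Delta$, defined in Section 4.1. Our contributions are as follows.

- **Upper bounds.** Random reshuffling needs
$$\widetilde{\mathcal O}\Big(\frac{\Delta}{\epsilon^2}\Big[\ell(G)+n\,\ell(\sigma)+\sqrt n\,\ell(\sigma)\frac\sigma\epsilon\Big]+n\Big)$$
gradient evaluations, with logarithmic dependence on the failure probability. The large curvature $\ell(G)$ multiplies neither $n$ nor the noise term. We give analogous bounds for arbitrary orders and for strongly convex objectives.
- **Lower bounds.** For $\ell(u)=L_0+L_1u^p$, we prove lower bounds for independent sampling and for shuffling. They cover all prescribed schedules, including warm-up, occasional long steps and, for independent sampling, growing batches.
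- **Separation.** Put $\kappa=\ell(G)/L_0$. The advantage of shuffling over the best of GD, SGD and mini-batch SGD reaches $\min\{n,\sqrt\kappa\}$, up to logarithms. On an explicit family of problem classes it is exactly of order $n$.

The table gives costs in units of $L_0\Delta/\epsilon^2$. Here $r=\sigma/\epsilon\in[\sqrt n,\sqrt n\kappa]$, $\ell(\sigma)\le2L_0$ and $p\ne1$.

| Method | Gradient evaluations |
|---|---|
| Best schedule with independent batches, including GD and SGD | $\Theta(\kappa+\min\{r^2,n\kappa\})$ |
| Random reshuffling, bound of He et al. (2025) | $\mathcal O(\kappa'\sqrt n\,r)$, where $\kappa'=\Omega(\kappa)$ |
| Random reshuffling, this paper | $\widetilde\Theta(\kappa+\sqrt n\,r)$ |

## 2 Preliminaries

### 2.1 Shuffling-Type Gradient Algorithm

The nonconvex analyses of Mishchenko et al. (2020), Nguyen et al. (2021) and He et al. (2025) treat an epoch as one inexact GD step. This requires a per-sample stepsize $\mathcal O(1/(nL))$, where $L$ bounds the curvature. It therefore cannot give a cost below that of GD.

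For convex Lipschitz smooth components, Liu (2026) allows stepsizes of order $1/L$ and proves that random reshuffling dominates SGD. The term that improves on SGD is $\sqrt{nL}\,\sigma_*D^2\epsilon^{-3/2}$, where $D$ is the initial distance and $\sigma_*^2$ is the variance at the solution. This is again the geometric mean of the GD and SGD bounds. Cha et al. (2023) prove a matching lower bound for small constant stepsizes.

Our mechanism has a classical precursor. Bertsekas (2011) describes how incremental methods can outpace GD outside a "region of confusion", in which the component gradients disagree. We turn this picture into a worst-case separation from GD and SGD at once. We are not aware of an earlier separation of this kind for nonconvex finite sums.

### 2.2 Lower Bounds for Prescribed Stepsizes

Zhang et al. (2020) bound constant-stepsize GD from below when $p=1$, with a logarithmic loss. Liu et al. (2025) treat non-increasing schedules on a larger class, where the function gap controls the curvature. Drori and Shamir (2020) handle general schedules for Lipschitz smooth SGD with a stochastic oracle. We borrow their idea of fitting the objective to the schedule. Our noise, however, must come from $n$ fixed smooth components.

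### 2.3 Relaxation of Lipschitz Smoothness

The following notion is due to Li et al. (2023). It extends the $(L_0,L_1)$-smoothness of Zhang et al. (2020).

**Definition 2.1.** Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A function $f:\mathbb R^d\to\mathbb R$ is *$\ell$-smooth* if $\nabla f$ is locally Lipschitz and $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ almost everywhere.

Throughout, $\ell(u)/u^2\to0$ as $u\to\infty$, and
$$\ell(su)\le s^2\ell(u)\qquad(s\ge1).\tag{1}$$
Both conditions hold for $L_0+L_1u^p$ with $p<2$. Any sub-quadratic $\ell$ can be replaced by its majorant $\sup_{s\ge1}\ell(su)/s^2$, which satisfies both.

## 3 Algorithm

We study the ordinary shuffling method with a constant per-sample stepsize $\gamma$. We write $\eta=n\gamma$.

> **Algorithm 1: Shuffling-type gradient algorithm**
>
> Choose $\tilde w_0$. For $t=1,\dots,T$:
> 1. Set $w^{(t)}_0=\tilde w_{t-1}$ and choose a permutation $\pi^{(t)}$ of $[n]$.
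> 2. For $j=1,\dots,n$, set $w^{(t)}_j=w^{(t)}_{j-1}-\gamma\nabla f_{\pi^{(t)}_j}(w^{(t)}_{j-1})$.
> 3. Set $\tilde w_t=w^{(t)}_n$.

Under *random reshuffling*, the permutations are independent and uniform. Under an *arbitrary scheme*, they are chosen in any way.

The lower bounds concern the more general iteration
$$w_{k+1}=w_k-\frac{\gamma_k}{b_k}\sum_{i\in B_k}\nabla f_i(w_k),\qquad 0\le k<K.\tag{2}$$
A *schedule* is a deterministic list of stepsizes $\gamma_k>0$ and batch sizes $b_k=|B_k|$. It may depend on all parameters of the problem class. Its cost is $N=\sum_kb_k$. We compare two sampling rules.

- **Independent sampling.** The batches are independent. Each consists of $b_k$ uniform draws with replacement, or is a uniform subset of size $b_k$. GD is the case of subsets of size $n$.
- **Shuffling.** Every $b_k$ equals $1$, and the indices run through successive permutations of $[n]$.

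## 4 Convergence Analysis

### 4.1 Main Results

We use the assumptions of He et al. (2025) on $\mathbb R^d$, and we also allow $A=0$.

**Assumption 4.1.** $F^*:=\inf F>-\infty$, and $F-F^*\le\Delta$ at the initial point.

**Assumption 4.2.** $F$ and all $f_i$ are $\ell$-smooth.

**Assumption 4.3.** There are $A\ge0$ and $\sigma>0$ such that, for all $w$,
$$\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le A\|\nabla F(w)\|^2+\sigma^2 .$$

Define
$$G:=\min\{u\ge\sigma:\ u^2\ge128\Delta\,\ell(u)\},\qquad\Lambda:=\ell(\sigma)+A\,\ell(G).$$
In the next three theorems, $C_0$ is a sufficiently large constant that depends only on an upper bound for $A$.

#### 4.1.1 Nonconvex Case

Proofs are in Appendix A.1.

**Theorem 4.4.** Suppose Assumptions 4.1–4.3 hold, and run Algorithm 1 with random reshuffling. Let $\epsilon>0$, $\delta\in(0,1)$ and $Z=4\sqrt{\log(6T/\delta)}$. Choose $\gamma$ and $T$ such that
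$$\frac1\gamma\ge C_0\Big(\ell(G)+nZ\Lambda+\sqrt n\,\ell(\sigma)\frac\sigma\epsilon\Big),\qquad T=\Big\lceil\frac{16\Delta}{n\gamma\epsilon^2}+\log\frac2\delta\Big\rceil .$$
Then, with probability at least $1-\delta$,
$$\frac1{nT}\sum_{t=1}^T\sum_{j=0}^{n-1}\|\nabla F(w^{(t)}_j)\|^2\le\epsilon^2.\tag{3}$$

**Remark 4.5.** Let $T_0$ be the value of $T$ obtained by taking equality and putting $1$ in place of $Z$. Putting a large constant multiple of $\sqrt{\log(2T_0/\delta)}$ in place of $Z$ then gives an admissible $\gamma$. The cost is at most $16\Delta/(\gamma\epsilon^2)+n(1+\log(2/\delta))$.

For bounded $A$, Theorem 4.4 of He et al. (2025) gives the cost
$$\mathcal O\Big(\frac{L\Delta}{\epsilon^2}\Big[\frac n\delta+\frac{\sqrt n\,\sigma}{\delta^{3/2}\epsilon}\Big]\Big),\qquad L=\ell\big(2\sqrt{2(1+nA)}\,G_\delta+2\sqrt{2n}\,\sigma\big),$$
where $G_\delta$ is the gradient bound for the gap $4\Delta/\delta$. They average over the first points of the epochs. We must include the inner iterates, since otherwise a steep initial point alone would force $T=\Omega(G^2/\epsilon^2)$.

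**Theorem 4.6.** Suppose Assumptions 4.1–4.3 hold, and run Algorithm 1 with an arbitrary scheme. If
$$\frac1\gamma\ge C_0\Big(\ell(G)+n\Lambda+n\,\ell(\sigma)\frac\sigma\epsilon\Big),\qquad T=\Big\lceil\frac{16\Delta}{n\gamma\epsilon^2}\Big\rceil,$$
then (3) holds.

#### 4.1.2 Strongly Convex Case

The largest curvature is again paid for additively. The proof is in Appendix A.2.

**Theorem 4.7.** Suppose Assumptions 4.1–4.3 hold and $F$ is $\mu$-strongly convex. Let $0<\epsilon\le\Delta$, $\delta\in(0,1)$ and $Z=4\sqrt{\log(6T/\delta)}$. If
$$\frac1\gamma\ge C_0\Big(\ell(G)+nZ\Lambda+\sqrt n\,Z\,\frac{\ell(\sigma)\sigma}{\sqrt{\mu\epsilon}}\Big),\qquad T\ge\frac{16}{n\gamma\mu}\log\frac{2\Delta}\epsilon,$$
then random reshuffling gives $F(\tilde w_T)-F^*\le\epsilon$ with probability at least $1-\delta$. For an arbitrary scheme, the conclusion holds surely after replacing $Z$ by $1$ and $\sqrt n$ by $n$.

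#### 4.1.3 Lower Bounds and Separation

Let $n\ge2$, $A=0$ and $\ell(u)=L_0+L_1u^p$, where $L_0>0$, $L_1\ge0$ and $0<p<2$. Put
$$U=\frac{L_0\Delta}{\epsilon^2},\qquad r=\frac\sigma\epsilon,\qquad\kappa=\frac{\ell(G)}{L_0},\qquad
\underline\kappa=\begin{cases}\kappa,&p\ne1,\\ \kappa/\log(e\kappa),&p=1.\end{cases}$$
Proofs are in Appendix A.3.

**Theorem 4.8.** There is $c_p>0$ with the following property. Suppose $\epsilon\le\sigma<G$ and $U\ge1/c_p$. Fix any schedule for (2), with cost $N$. In each case below, there is a problem of dimension at most $n+3$ that satisfies Assumptions 4.1–4.3 and the stated conclusion.

(a) If $N\le c_pU(\underline\kappa+\min\{r^2,n\underline\kappa\})$, then independent sampling has $\min_{k\le K}\|\nabla F(w_k)\|\ge2\epsilon$ with probability at least $0.9$.

(b) If $N\le c_pU(\underline\kappa+\min\{r^2,\sqrt n\,r,n\underline\kappa\})$, then shuffling has $\min_{k\le K}\|\nabla F(w_k)\|\ge2\epsilon$ for every sequence of permutations.

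Let $N_{\rm ind}$ be the least cost at which some method (2) with independent sampling visits a point with $\|\nabla F\|\le\epsilon$, with probability at least $1/2$, on every problem in the class. Define $N_{\rm shuf}$ in the same way for shuffling.

**Theorem 4.9 (Separation).** In the setting of Theorem 4.8, suppose $\ell(\sigma)\le2L_0$ and $p\ne1$. Implied constants depend only on $p$.

(i) If $r\ge\sqrt n$, then $N_{\rm ind}=\Theta\big(U(\kappa+\min\{r^2,n\kappa\})\big)$. If also $r\le\sqrt n\,\kappa$, then $N_{\rm shuf}=\widetilde\Theta\big(U(\kappa+\sqrt n\,r)\big)$, and random reshuffling with a constant stepsize attains this cost.

(ii) For $r\ge\sqrt n$, we have $N_{\rm ind}/N_{\rm shuf}=\mathcal O(\min\{n,\sqrt\kappa\})$. This order is attained, up to a logarithmic factor, at $r=\sqrt{n\kappa}$.

(iii) Let $\ell(u)=1+u^p$ and $\sigma=1$. For large $n$, choose $\Delta$ so that $\kappa=n^2$, and let $\epsilon=n^{-3/2}$. Then
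$$N_{\rm ind}=\Theta(n)\cdot N_{\rm shuf}.$$
If instead $\kappa=n^3$ and $\epsilon=n^{-2}$, then Algorithm 1 costs $\mathcal O(N_{\rm ind}/n)$ under every scheme, including a fixed order.

(iv) Under Lipschitz smoothness ($L_1=0$), we have $N_{\rm ind}=\mathcal O(N_{\rm shuf})$ for every $r\ge1$.

For $p=1$, statements (i)–(iii) hold up to a factor $\log(e\kappa)$.

### 4.2 Proof Sketch and Technical Novelty

Large curvature and large relative noise occur in different places. Where $\|\nabla F\|\gg\sigma$, most component gradients are descent directions, so an epoch can make $n$ useful steps of size about $1/\ell(G)$. Where $\|\nabla F\|\lesssim\sigma$, the average curvature is about $\ell(\sigma)$, and the noise cancels over an epoch. SGD benefits only from the first effect, and GD only from the second.

The first effect is the harder one to prove. During an epoch the iterate can travel far beyond any ball on which the curvature is nearly constant. The variance bound holds at each fixed point, but the sample about to be used could be an outlier at every point visited. We handle this with the Lyapunov function
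$$F(w)+2\gamma\sum_{i\text{ not yet used}}\Phi_i(w),$$
where $\Phi_i$ measures the harm that sample $i$ could do. Using a sample releases enough potential to pay for that harm. Moving creates new potential, but (1) and the variance bound make the amount small compared with the descent. Charging in advance for future interactions is in the spirit of Glimm (1965).

For the second effect, we integrate the curvature of all components along one common path. Only their average curvature then appears.

The hard problems have two blocks. The first has gates that stop progress unless a noisy variable is near zero. The second turns long steps into gains in function value. Short steps must therefore pass the gates, and with independent samples this is expensive at every batch size.

### 4.3 Limitations and Future Work

- The separation concerns methods of the form (2). It does not cover clipping, other adaptive stepsizes, momentum or variance reduction.
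- The full factor $n$ is proved for bounded variance. The term $nZA\ell(G)$ in Theorem 4.4 reduces the gain when $A\gg1/(nZ)$.
- A logarithmic gap remains at $p=1$. Our bounds for shuffling also need not match when $r<\sqrt n$ or $\ell(\sigma)\gg L_0$.
- We prove no lower bound for the strongly convex case.

## 5 Conclusion

Beyond Lipschitz smoothness, shuffling can take as few steps as gradient descent, up to a constant, while using one sample per step. It does so at accuracies where no prescribed schedule with independent samples improves on the cost of gradient descent. Curvature that grows with the gradient thus gives a worst-case reason to prefer shuffling to both GD and SGD.

## References

- D. P. Bertsekas. Incremental gradient, subgradient, and proximal methods for convex optimization: a survey. In *Optimization for Machine Learning*, 2011.
- J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.
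- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- J. Glimm. Solutions in the large for nonlinear hyperbolic systems of equations. *Comm. Pure Appl. Math.*, 1965.
- Q. He, P. Yu, Z. Chen and H. Huang. Revisiting convergence: shuffling complexity beyond Lipschitz smoothness. ICML, 2025.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.
- Y. Liu, Y. Ge, R. Pan, A. Kang and T. Zhang. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972, 2025.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
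- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.
- L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 2021.
- I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.
- J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. ICLR, 2020.

## A Appendix

### A.1 Nonconvex Case Analysis

In A.1 and A.2, $C$ denotes constants that depend only on an upper bound for $A$ and may change between lines.

#### A.1.1 Lemmas

On any ball, the gradient of an $\ell$-smooth $f$ is Lipschitz with constant $\sup\ell(\|\nabla f\|)$ over that ball. By continuity, along any unit-speed polygonal path its derivative has norm at most $\ell(\|\nabla f\|)$ almost everywhere. The first lemma is essentially from Li et al. (2023).

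**Lemma A.1.** If $f$ is $\ell$-smooth, $a>0$ and $\|\nabla f(w)\|\le a$, then on the ball of radius $a/(4\ell(a))$ about $w$, the gradient is $4\ell(a)$-Lipschitz and has norm at most $2a$. Moreover, $\|\nabla F\|^2\le8\ell(\|\nabla F\|)(F-F^*)$.

*Proof.* Along a ray from $w$, the gradient changes at rate at most $\ell(2a)\le4\ell(a)$ until its norm reaches $2a$. This gives the first claim. For the second, take $a=\|\nabla F(w)\|$ and move a distance $a/(4\ell(a))$ along $-\nabla F(w)$. This decreases $F$ by at least $a^2/(8\ell(a))$. ∎

Define
$$\zeta_i=\nabla f_i-\nabla F,\qquad u(w)=\|\nabla F(w)\|+\sigma,\qquad\Phi_i=u\cdot\big(\|\zeta_i\|-u/8\big)_+,$$
$$H=\frac{G^2}{16\ell(G)}\ge8\Delta,\qquad\theta=\gamma(\ell(G)+n\Lambda).$$
By (1), $s^2/\ell(s)$ is non-decreasing in $s$. Together with Lemma A.1, this gives
$$F(w)-F^*\le H\ \Longrightarrow\ \|\nabla F(w)\|\le G,\qquad\text{and}\qquad AG^2+\sigma^2\le16\Lambda H.\tag{4}$$
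If $u=u(w)\le4G$, then $\ell(u)\le16\ell(G)$ and $\sigma^2\ell(u)/u^2\le\ell(\sigma)$. Hence
$$\frac1n\sum_i\|\zeta_i(w)\|^2\le A\|\nabla F(w)\|^2+\sigma^2\le\frac{16\Lambda u^2}{\ell(u)}.\tag{5}$$

**Lemma A.2 (One step).** Let $\theta\le1/64$, $\|\nabla F(w)\|\le G$ and $w^+=w-\gamma\nabla f_i(w)$. Write $u=u(w)$ and $\Phi=\Phi_i(w)$. Then $\|w^+-w\|\le u/(4\ell(u))$, and
$$u\|w^+-w\|\le2\gamma(u^2+\Phi),\tag{6}$$
$$F(w^+)-F(w)\le\gamma\big(-\tfrac38u^2+\sigma^2+\Phi\big)+C\theta\gamma(u^2+\Phi),\tag{7}$$
$$\sum_{k=1}^n|\Phi_k(w^+)-\Phi_k(w)|\le C\theta(u^2+\Phi).\tag{8}$$

*Proof.* Let $\nu=\|\zeta_i(w)\|$. We have $\|w^+-w\|\le\gamma(u+\nu)$ and $u\nu\le u^2/8+\Phi$, which gives (6). By (5) and $\ell(u)\le4\ell(G)$,
$$\|w^+-w\|\le\gamma u\Big(2+\frac{\nu^2}{u^2}\Big)\le\frac{16\theta u}{\ell(u)}.$$
By Lemma A.1, $\nabla F$ differs from $\nabla F(w)$ by at most $64\theta u\le u$ on the segment $[w,w^+]$. Thus
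$$F(w^+)-F(w)\le-\gamma\|\nabla F(w)\|^2+\gamma u\nu+64\theta u\|w^+-w\|.$$
Now (7) follows from (6) and $\|\nabla F(w)\|^2\ge u^2/2-\sigma^2$.

For (8), parametrize the segment by length. Let $v$ and $\nu_k$ be the values of $u(\cdot)$ and $\|\zeta_k\|$ along it, so $v\le2u\le4G$. The derivative of $\Phi_k$ vanishes almost everywhere on $\{\Phi_k=0\}$.

Where $\Phi_k>0$, we have $v<8\nu_k$ and $\|\nabla f_k\|\le9\nu_k$. There, by (1),
$$|v'|\le\ell(v),\qquad|\nu_k'|\le2\ell(9\nu_k)\le162\,\ell(v)\,\nu_k^2/v^2.$$
Consequently $|\Phi_k'|\le(\nu_k+v/4)|v'|+v|\nu_k'|\le C\ell(v)\nu_k^2/v$. By (5), $\sum_k|\Phi_k'|\le Cn\Lambda u$. Integrate and apply (6). ∎

**Lemma A.3 (Descent for every order).** Let $\theta$ be at most a sufficiently small absolute constant. Let $i_0,\dots,i_{k-1}$ be distinct, and let $w_{j+1}=w_j-\gamma\nabla f_{i_j}(w_j)$. Put
$$D=\gamma\sum_{j<k}\big(u(w_j)^2+\Phi_{i_j}(w_j)\big).$$
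If $\|\nabla F(w_j)\|\le G$ for all $j<k$, then
$$F(w_k)+\frac D4\le F(w_0)+5\eta\big(A\|\nabla F(w_0)\|^2+\sigma^2\big).\tag{9}$$
The gradient condition holds whenever $F(w_0)-F^*\le H/2$.

*Proof.* Let $V_j=F(w_j)+2\gamma\sum_{m=j}^{k-1}\Phi_{i_m}(w_j)$. Write $u=u(w_j)$ and $\Phi=\Phi_{i_j}(w_j)$. Step $j$ removes the term $2\gamma\Phi$ from this sum. Since the indices are distinct, (8) bounds the change in the remaining terms. With (7),
$$V_{j+1}-V_j\le\gamma\big(-\tfrac38u^2+\sigma^2-\Phi\big)+C\theta\gamma(u^2+\Phi)\le-\tfrac\gamma4(u^2+\Phi)+\gamma\sigma^2.$$
Since $u\nu-u^2/8\le2\nu^2$ for all $\nu$, we have $\Phi_i\le2\|\zeta_i\|^2$. Hence $V_0\le F(w_0)+4\eta(A\|\nabla F(w_0)\|^2+\sigma^2)$. Summing over $j$ gives (9).

By (4), the last term of (9) is at most $80\theta H\le H/2$. The final claim follows by induction on $k$, using (4) again. ∎

For an epoch with starting point $w_0$ and permutation $\pi$, define
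$$Z_\pi=\frac{\max_k\|\sum_{j\le k}\zeta_{\pi_j}(w_0)\|}{(\sum_i\|\zeta_i(w_0)\|^2)^{1/2}}\le\sqrt n,$$
with $0/0=0$.

**Lemma A.4 (One epoch).** There is $c_1>0$, depending only on an upper bound for $A$, such that the following holds. Let $Z\ge1$, $\gamma(\ell(G)+nZ\Lambda)\le c_1$ and $F(w_0)-F^*\le H/2$. Then the epoch $w_0,\dots,w_n$ satisfies
$$F(w_n)\le F(w_0)-\frac\gamma8\sum_{j<n}\|\nabla F(w_j)\|^2+C\eta^3\ell(\sigma)^2\sigma^2\omega^2\tag{10}$$
with $\omega=1$. If $Z_\pi\le Z$, it also satisfies (10) with $\omega=Z_\pi/\sqrt n$.

*Proof.* Put $g=\|\nabla F(w_0)\|$, $u=u(w_0)$ and $\lambda=\ell(u)$. Let $\beta=c_2/Z$. We first choose $c_2\le1$ small enough for Case 2, and then choose $c_1$ small in terms of $c_2$.

**Case 1: $\eta\lambda\ge\beta$.** Apply Lemma A.3 to the whole epoch. If $u(w_j)\ge u/2$ for all $j<n$, then $D\ge\eta u^2/4$.

Otherwise, let $k$ be the first index with $u(w_k)<u/2$. Lemma A.1 forces $\|w_k-w_0\|>u/(8\lambda)$. By (6),
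$$D\ge\frac12\sum_{j<k}u(w_j)\|w_{j+1}-w_j\|\ge\frac{u^2}{32\lambda}.$$
Either way, $D\ge\beta u^2/(32\lambda)$. By (5), the last term of (9) is at most $80c_1u^2/(Z\lambda)\le D/8$. Therefore
$$F(w_n)\le F(w_0)-D/8,\tag{11}$$
which implies (10) with no error term.

**Case 2: $\eta\lambda<\beta$.** Let $\mathcal B$ be the ball of radius $u/(4\lambda)$ about $w_0$. On $\mathcal B$, Lemma A.1 and Assumption 4.3 give $\sum_i\|\nabla f_i\|^2\le Cnu^2$. Also $\ell(a)\le\lambda(1+a^2/u^2)$ for all $a$, so $\sum_i\ell(\|\nabla f_i\|)\le Cn\lambda$ on $\mathcal B$.

For a polygonal path $\Gamma\subset\mathcal B$ that starts at $w_0$, integration along $\Gamma$ gives
$$\sum_i\sup_{w\in\Gamma}\|\nabla f_i(w)-\nabla f_i(w_0)\|\le Cn\lambda\,\mathrm{length}(\Gamma).\tag{12}$$
Set
$$e_j=\nabla f_{\pi_{j+1}}(w_j)-\nabla f_{\pi_{j+1}}(w_0),\qquad E=\gamma\sum_{j<n}\|e_j\|,\qquad\rho=\eta g+\eta u\omega.$$
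We claim that
$$E\le C\eta\lambda\rho,\qquad\max_j\|w_j-w_0\|\le C\rho.\tag{13}$$

*Proof of (13) for $\omega=1$.* Let $P_k$ be the length of the path $w_0,\dots,w_k$. If the path up to $w_{k-1}$ lies in $\mathcal B$, then (12) gives
$$P_k\le\gamma\sum_i\|\nabla f_i(w_0)\|+\gamma\sum_{j<k}\|e_j\|\le C\eta u+C\eta\lambda P_{k-1}.$$
For small $c_2$, induction gives $P_k\le2C\eta u\le u/(4\lambda)$. So the whole epoch lies in $\mathcal B$, and (12) gives $E\le C\eta^2\lambda u$.

*Proof of (13) for $\omega=Z_\pi/\sqrt n$.* We remove the initial noise from the path, a device related to the virtual sequences of Mishchenko et al. (2020). Let
$$v_k=w_k+\gamma\sum_{j\le k}\zeta_{\pi_j}(w_0),\qquad\text{so that}\qquad v_{k+1}-v_k=-\gamma(\nabla F(w_0)+e_k).$$
The path $\Gamma$ through the $v_k$ has length at most $\eta g+E\le2\eta u$, so it lies in $\mathcal B$. Moreover,
$$m:=\max_k\|v_k-w_k\|\le C\eta u\omega\le\frac{Cc_2u}{\lambda\sqrt n}.$$
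Let $d_i$ be the $i$-th supremum in (12) for this path. Then $d_i\le C\sqrt n\,u$.

For $i=\pi_{j+1}$, put $a_j=\|\nabla f_i(v_j)\|+u\in[u,C\sqrt n\,u]$. By (1), $a_j/(4\ell(a_j))\ge u^2/(4\lambda a_j)\ge m$ for small $c_2$. Lemma A.1, applied to $f_i$ at $v_j$, gives
$$\|e_j\|\le d_i+4\lambda m\,a_j^2/u^2.$$
We also have $a_j^2\le2(\|\nabla f_i(w_0)\|+u)^2+C\sqrt n\,u\,d_i$ and $\lambda m\sqrt n/u\le C$. Summing over $j$ and using (12),
$$E\le C\gamma\sum_id_i+C\eta\lambda m\le C\eta\lambda(\eta g+E+m).$$
For small $c_2$, the term in $E$ on the right is absorbed. Since $\|w_j-w_0\|\le\eta g+E+m$, this proves (13).

*Descent.* We have $w_n-w_0=-\eta(\nabla F(w_0)+\bar e)$ with $\|\bar e\|\le E/\eta\le C\lambda\rho$. On $\mathcal B$, $\nabla F$ is $4\lambda$-Lipschitz, and $4\eta\lambda\le1$. Therefore
$$F(w_n)\le F(w_0)-\tfrac\eta2g^2+C\eta\lambda^2\rho^2,\qquad\|\nabla F(w_j)\|^2\le2g^2+C\lambda^2\rho^2.\tag{14}$$
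If $g\ge\sigma$, then $u\le2g$. If $g<\sigma$, then $u\le2\sigma$ and $\lambda\le4\ell(\sigma)$. Since $\omega\le1$, in both cases
$$\lambda\rho\le3\beta g+8\eta\,\ell(\sigma)\sigma\omega.\tag{15}$$
For small $c_2$, (14) and (15) give (10). ∎

**Lemma A.5.** For a fixed $w_0$ and a uniform permutation $\pi$, we have $\mathbb E\exp(Z_\pi^2/16)\le3$.

*Proof.* Rescale $x_i=\zeta_i(w_0)$ so that $\sum_i\|x_i\|^2=1$. Generate $\pi$ by sorting independent uniform variables $X_i\in[0,1]$. Then $Z_\pi=\sup_s\|\sum_i\mathbf 1\{X_i\le s\}x_i\|$. The process inside the norm is centered, because $\sum_ix_i=0$.

Let $\varepsilon_i$ be independent random signs, and let $S_k=\sum_{j\le k}\varepsilon_{\pi_j}x_{\pi_j}$. We use two standard inequalities (Ledoux and Talagrand, 1991):

- Symmetrization gives $\mathbb E\psi(Z_\pi)\le\mathbb E\psi(2\max_k\|S_k\|)$ for convex increasing $\psi$.
- Lévy's inequality gives $\mathbb P(\max_k\|S_k\|>s)\le2\,\mathbb P(\|S_n\|>s)$.

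Hence $\mathbb Ee^{Z_\pi^2/16}\le2\,\mathbb Ee^{\|S_n\|^2/4}$. For an independent standard Gaussian vector $\xi$,
$$\mathbb Ee^{\|S_n\|^2/4}=\mathbb Ee^{\langle\xi,S_n\rangle/\sqrt2}\le\mathbb Ee^{\sum_i\langle\xi,x_i\rangle^2/4}\le\sqrt2 .$$
The last step is Jensen's inequality with weights $\|x_i\|^2$. ∎

#### A.1.2 Proofs for Theorems in the Nonconvex Case

**Proof for Theorem 4.4.** Let $Z_t$ be the value of $Z_\pi$ in epoch $t$. Lemma A.5 applies conditionally on the earlier epochs. A union bound gives $\max_tZ_t\le Z$ with probability at least $1-\delta/2$.

Also $\mathbb E\exp(\sum_tZ_t^2/16)\le3^T$. So, with probability at least $1-\delta/2$,
$$\sum_tZ_t^2\le16\big(T\log3+\log(2/\delta)\big)\le34T.$$
Work on the intersection of these two events.

The error terms in (10) sum to at most $T\mathcal E$, where $\mathcal E=C\eta^3\ell(\sigma)^2\sigma^2/n$. For large $C_0$, the stepsize condition and (4) give
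$$\mathcal E\le\frac{\eta\epsilon^2}{16},\qquad\mathcal E\le16C(\eta\Lambda)^3H\le\frac H{4Z^2}.$$
Since $T\le16\Delta/(\eta\epsilon^2)+Z^2$, we get $\Delta+T\mathcal E\le2\Delta+H/4\le H/2$. By induction, Lemma A.4 applies in every epoch. Summing (10),
$$\frac\gamma8\sum_{t,j}\|\nabla F(w^{(t)}_j)\|^2\le\Delta+T\mathcal E\le\frac{\eta T\epsilon^2}8 .$$
This is (3). ∎

**Proof for Theorem 4.6.** Repeat the last paragraph with $Z=\omega=1$ and $\mathcal E=C\eta^3\ell(\sigma)^2\sigma^2$. ∎

### A.2 Strongly Convex Case Analysis

**Proof for Theorem 4.7.** The curvature bound near the minimizer gives $\mu\le\ell(0)$, so $\eta\mu\le1/C_0$. We claim that, under the hypotheses of Lemma A.4,
$$F(w_n)-F^*\le\Big(1-\frac{\eta\mu}{16}\Big)(F(w_0)-F^*)+C\eta^3\ell(\sigma)^2\sigma^2\omega^2.\tag{16}$$
In Case 2, this follows from (14), (15) and $\|\nabla F\|^2\ge2\mu(F-F^*)$.

In Case 1, apply (9) to the steps from $w_j$ to $w_n$. For each $j<n$,
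$$F(w_n)-F^*\le\frac{u(w_j)^2}{2\mu}+C\eta\,u(w_j)^2\le\frac{u(w_j)^2}\mu .$$
Thus $D\ge\eta\mu(F(w_n)-F^*)$, and (11) gives (16).

Under random reshuffling, with probability at least $1-\delta$ every epoch has $Z_t\le Z$, so $\omega\le Z/\sqrt n$. Under an arbitrary scheme, take $\omega=1$. In both cases, the stepsize condition makes the geometric sum of the errors in (16) at most $\epsilon/2$. The gap at the start of each epoch therefore stays below $\Delta+\epsilon/2\le H/2$, which justifies the induction. The final gap is at most $e^{-\eta\mu T/16}\Delta+\epsilon/2\le\epsilon$. ∎

### A.3 Lower Bound Analysis

The substitution $f_i(w)=(\epsilon^2/L_0)\hat f_i(L_0w/\epsilon)$ preserves $U$, $r$ and $\kappa$. We may therefore assume $L_0=\epsilon=1$, so that $\Delta=U$ and $\sigma=r\ge1$. Below, $C_p$ denotes constants that depend only on $p$, and $\Delta$ is large in terms of $p$.

Since $G>\sigma$, we have $G^2=128\Delta\ell(G)$. For $0\le u\le v$, we have $\ell(u)\ge\ell(v)(u/v)^p$. Hence there is $\vartheta\in(0,1)$, depending only on $p$, such that $G_0=\vartheta G$ satisfies
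$$J:=\int_0^{G_0}\frac{u\,du}{\ell(u)}\le\frac{128\,\vartheta^{2-p}}{2-p}\Delta\le\frac\Delta{100}.$$
Also $G_0\ge\max\{2,\vartheta\sigma\}$ and $\ell(G_0)\ge\vartheta^2\kappa$. Put $I=\int_0^{G_0}du/\ell(u)$, and note that $J\le G_0I$.

#### A.3.1 Lemmas

Given a threshold $\bar\gamma$, call step $k$ *long* if $\gamma_k>\bar\gamma$, and *short* otherwise. The *time* of a set of steps is the sum of their stepsizes.

**Lemma A.6 (Long steps).** There is a threshold $\bar\gamma\le C_p/\underline\kappa$ with the following property. Fix stepsizes $\gamma_0,\dots,\gamma_{K-1}>0$ and a long step $k^*$. Let $S$ be the time of the long steps $k\le k^*$, and suppose $G_0^2S\ge8K\bar\gamma$.

Then there are an $\ell$-smooth $Q$ on $\mathbb R$ or $\mathbb R^2$ and a point $z_0$ with $Q(z_0)-\inf Q\le\Delta/2$, such that the iterates $z_{k+1}=z_k-\gamma_k\nabla Q(z_k)$ satisfy $\|\nabla Q(z_k)\|\ge2$ for all $k^*<k\le K$.

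*Proof.* **Case 1: $p\le1$ or $\ell(G_0)\le2$.** Take $\bar\gamma=10I/G_0$. The bound $\bar\gamma\le C_p/\underline\kappa$ follows from these estimates:

- If $\ell(G_0)\le2$, then $I/G_0\le1\le2/\ell(G_0)$.
- If $p<1$, then $I/G_0\le1/((1-p)\ell(G_0))$.
- If $p=1$ and $\ell(G_0)>2$, then $I/G_0=\log\ell(G_0)/(\ell(G_0)-1)$.

We build a continuous function $v=-Q'$ from left to right, with $|v'|\le\ell(|v|)$. The long steps divide the schedule into runs of short steps, which may be empty. Each run and each long step receives its own interval.

*Intervals for runs.* Let $\phi=0$ for runs before $k^*$, and $\phi=2$ for runs after it. Define a profile $\rho$ equal to $G_0$ on $[0,\infty)$. To the left of $0$, it solves $\rho'=\ell(\rho)$ until it reaches $\phi$, and it is constant further left.

Apply the steps of the run, $z\mapsto z+\gamma_k\rho(z)$, from a point $a\le0$. The endpoint is continuous in $a$, is nonnegative at $a=0$, and tends to $-\infty$ with $a$. Choose $a$ so that the endpoint is $0$. All iterates of the run then lie in $[a,0]$. We use a translate of $\rho|_{[a,0]}$ for $v$.

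On this interval $v\ge\phi$. The nonconstant part lowers $Q$ by at most $J$. The constant part lowers it by at most $\phi^2$ times the time of the run.

*Intervals for long steps.* A long step starts where $v=G_0$, so it has length $\gamma_kG_0>10I$. On an interval of that length, define $v$ in three parts:

1. Decrease $v$ from $G_0$ to $-G_0$ at rate $\ell(|v|)$.
2. Keep $v=-G_0$.
3. Increase $v$ at rate $\ell(|v|)$ to the initial value of the next run, which lies in $[0,G_0]$.

The first part has length $2I$. On it, $Q$ dips by $J$ and returns to its starting value. The third part has length at most $2I$, and on it $Q$ never falls below its value at the start of that part. The net increase of $Q$ is thus at least
$$G_0(\gamma_kG_0-4I)\ge\gamma_kG_0^2/2+J.$$

*Assembly.* Concatenate the intervals in order. Extend $v$ as a constant to the left of $z_0$. After the last run, decrease it to $0$ at rate $\ell(v)$ and keep it there. The iterates follow the construction, so $v(z_k)\ge2$ for $k>k^*$.

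The extra $J$ gained in each long step pays for the nonconstant part of the next run. The constant parts cost at most $4K\bar\gamma\le G_0^2S/2$ in total, and this cost arises only after step $k^*$. Hence $Q\ge Q(z_0)-J$ on all runs, and $Q\ge Q(z_0)-2J$ everywhere.

**Case 2: $p>1$ and $\ell(G_0)>2$.** Put
$$I'=25\int_{G_0/5}^\infty\frac{du}{\ell(u)}\le\frac{C_pG_0}{\ell(G_0)},\qquad\bar\gamma=\frac{I'}{0.3\,G_0}.$$
Define nonnegative functions $\alpha$ and $\beta$ as follows, where $M$ is a large number chosen later.

- Set $\alpha(0)=G_0$. On both sides of $0$, let $\alpha$ decrease at rate $\ell(\alpha)/25$, so that it reaches zero at $\pm25I$. To the right of $25I$, it stays zero. Moving left from $-25I$, it rises to $2$ at rate $1/25$ and then stays at $2$.
- Set $\beta(t)=0$ for $t\le-25I/3$, and $\beta(t)=\alpha(3t)/5$ on $[-25I/3,0]$. For $t>0$, let $\beta'=\ell(\beta)/25$ until $\beta$ reaches $M$, and keep it there.

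Whatever the value of $M$, we have $\beta(t)=M$ for $t\ge I'$.

Take unit vectors $a,b\in\mathbb R^2$ with $\langle a,b\rangle=1/2$. In the coordinates $s=\langle a,z\rangle$ and $t=\langle b,z\rangle$, set
$$Q(z)=-\int_0^s\alpha+\int_0^t\beta.$$
Then $\|\nabla Q\|^2=\alpha^2+\beta^2-\alpha\beta\ge\frac34\max\{\alpha,\beta\}^2$. By (1), $|\beta'|\le\frac35\ell(\beta)$, and
$$\|\nabla^2Q\|\le|\alpha'|+|\beta'|\le\tfrac{16}{25}\ell(\max\{\alpha,\beta\})\le\tfrac{64}{75}\ell(\|\nabla Q\|).$$
So $Q$ is $\ell$-smooth. A gradient step reads
$$s^+=s+\gamma_k(\alpha-\beta/2),\qquad t^+=t+\gamma_k(\alpha/2-\beta).$$
On the segment $t=s/3$, $s\in[-25I,0]$, the increments are $0.9\gamma_k\alpha$ and $0.3\gamma_k\alpha$. They preserve the relation $t=s/3$.

Let $k_1\le k^*$ be the first long step. The scalar recursion $s^+=s+0.9\gamma_k\alpha(s)$ fixes $-25I$ and never decreases $s$. By continuity, some $s_0\in[-25I,0]$ gives $s_{k_1}=0$. Start at $(s_0,s_0/3)$. The initial gap is
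$$\int_{s_0}^{25I}\alpha+\frac1{15}\int_{-25I}^{s_0}\alpha\le50J\le\Delta/2.$$

Step $k_1$ lands at $(0.9,0.3)\gamma_{k_1}G_0$. This point does not depend on $M$, and there $\beta=M$ and $\|\nabla Q\|\ge M/2$. The next step, if there is one, sends both coordinates to $-\infty$ as $M\to\infty$. In that region $\alpha=2$ and $\beta=0$, so $\|\nabla Q\|=2$. The remaining steps travel at most $2\sum_k\gamma_k$, so for large $M$ they never leave the region. ∎

**Lemma A.7 (Gates).** Let $R=8\max\{1,\bar\gamma\}$ and $\Delta\ge64R$. There is a function $P$ on $\mathbb R\times\mathbb R^n$ with $1$-Lipschitz gradient, $P(0,0)-\inf P\le\Delta/2$ and $\|\nabla_yP\|\le4$, which has the following property.

Let $y_k$ be any sequence. Let $x_0=0$ and $x_{k+1}=x_k-\gamma_k\partial_xP(x_k,y_k)$. Call step $k$ *open* if $\|y_k\|\le9R$. If the steps $k<k^*$ that are open or long have time less than $\Delta/512$, then $\|\nabla P(x_k,y_k)\|\ge2$ for all $k\le k^*$.

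*Proof.* Choose a multiple $X$ of $4R$ in $[\Delta/16,\Delta/8]$. Set
$$P(x,y)=\varphi(x)+\chi(\|y\|)\,q(x)+h(\|y\|).$$
All four functions vanish at $0$ and are determined as follows.

- $\varphi'=-2$ on $(-\infty,X]$. It increases linearly to $0$ on $[X,X+R]$ and stays there.
- $q'$ is $4R$-periodic. It equals $2$ on $[0,R]$ and $-2$ on $[2R,3R]$, and it is linear on the intervals between.
- $\chi'$ is the symmetric triangular function on $[R,9R]$ with height $1/(4R)$. Thus $\chi=1$ on $[9R,\infty)$.
- $h'(s)=3\min\{s/R,1\}$.

We have $|q|\le4R$ and $|\chi'q|\le1$. The $xx$, $yy$ and mixed blocks of the Hessian have norms at most $6/R$, $4/R$ and $1/(2R)$, so $\nabla P$ is $1$-Lipschitz. The gap is at most $2X+5R\le\Delta/2$, and $\|\nabla_yP\|\le4$.

Suppose $x\le X$. If $\|y\|\le R$, then $\partial_xP=-2$. Otherwise the radial derivative in $y$ is at least $2$. It therefore suffices to show that $x_k\le X$ for $k\le k^*$.

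While $x_k\le X$, the increment of $x_k$ is $\gamma_k(2-\chi q')\in[0,4\gamma_k]$. Call the intervals $[4jR,4jR+R]$ gates. A short step that is not open does not move if it starts in a gate. If it starts outside the gates, it moves at most $R/2$.

So only open or long steps can cover the right halves of the gates. Those in $[0,X]$ have total length $X/8$. Passing $X$ thus requires open or long steps of time at least $X/32\ge\Delta/512$. ∎

**Lemma A.8.** Let $Y=\sum_jY_j$ be a finite sum of independent centered vectors. Suppose each $Y_j$ has constant norm and covariance at most $\|Y_j\|^2/(n-1)$ times the identity. If $v=\mathbb E\|Y\|^2>0$, then for every fixed $y$,
$$\mathbb P(\|Y-y\|^2\le v/2)\le16/n.$$

*Proof.* We have
$$\|Y-y\|^2-(v+\|y\|^2)=2\sum_{j<k}\langle Y_j,Y_k\rangle-2\langle y,Y\rangle .$$
The terms on the right are centered and uncorrelated. Their total variance is at most $(2v^2+4v\|y\|^2)/(n-1)\le2(v+\|y\|^2)^2/(n-1)$. Chebyshev's inequality gives the bound $8/(n-1)\le16/n$. ∎

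#### A.3.2 Proofs for the Lower Bound and the Separation

**Proof for Theorem 4.8.** Let $k^*$ be the first index at which the long steps $k\le k^*$ have time greater than $10^{-5}\Delta$. If there is none, set $k^*=K$ and $Q=0$.

Otherwise, take $Q$ and $z_0$ from Lemma A.6. Its hypothesis holds for small $c_p$, because
$$K\bar\gamma\le c_p\Delta(\underline\kappa+\sigma^2)\bar\gamma\le C_pc_p\Delta\sigma^2,\qquad G_0^2S\ge10^{-5}\vartheta^2\Delta\sigma^2.$$

Let $\xi_i=\sigma(\mathbf e_i-\mathbf 1/n)\in\mathbb R^n$, where $\mathbf e_i$ is the $i$-th basis vector. Define
$$f_i(x,y,z)=P(x,y)+Q(z)+\langle\xi_i,y\rangle,$$
and start at $(0,0,z_0)$. Then $F=P+Q$ has gap at most $\Delta$, and the variance is at most $\sigma^2$. The Hessians are block diagonal, with norm at most $\max\{1,\ell(\|\nabla Q\|)\}=\ell(\|\nabla Q\|)$. So $F$ and all $f_i$ are $\ell$-smooth.

The variable $z$ follows deterministic GD, so $\|\nabla F(w_k)\|\ge2$ for $k>k^*$. Let $W$ be the time of the open short steps before $k^*$. Since $1/600+10^{-5}<1/512$, Lemma A.7 shows that it is enough to prove
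$$W<\Delta/600.\tag{17}$$

Put $m=\sigma^2/(20R)^2$. If $m<1$, or if $\underline\kappa$ is at least the minimum in the assumed bound on $N$, then $W\le N\bar\gamma\le C_pc_p\Delta$, and (17) holds. We may therefore assume that $m\ge1$ and that $N$ is at most $2c_p\Delta$ times that minimum.

Let $\bar\xi_j$ be the average of the $\xi_i$ in batch $j$. For $s<k$, the bound $\|\nabla_yP\|\le4$ gives
$$\|y_k-y_s+Y\|\le4\sum_{j=s}^{k-1}\gamma_j,\qquad\text{where }Y=\sum_{j=s}^{k-1}\gamma_j\bar\xi_j.\tag{18}$$

*(a) Independent sampling.* Call a step *regular* if it is short and $b_k\le n/2$. The other steps before $k^*$ have time
$$S'\le10^{-5}\Delta+2N\bar\gamma/n.$$
A regular step has $\mathbb E\|\bar\xi_k\|^2\ge\sigma^2/(2b_k)$ under either way of drawing the batch.

Group the steps $k<k^*$ by the value of $\lfloor(b_0+\dots+b_{k-1})/m\rfloor$. There are at most $N/m+1$ groups. Fix one, with first index $s$, and let $\tau'$ be the time of its irregular steps. For a regular step $k$ in the group, let $\tau_k$ be the time of the regular steps in $[s,k)$.

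The regular steps with $\tau_k<1+\tau'$ have time at most $1+\tau'+\bar\gamma$. Consider instead a step with $\tau_k\ge1+\tau'$. The steps in $[s,k)$ cost less than $m$, so Cauchy–Schwarz gives
$$\mathbb E\|Y\|^2\ge\frac{\sigma^2\tau_k^2}{2m}=2(10R\tau_k)^2.$$
If step $k$ is open, then (18) gives $\|Y-y_s\|\le9R+8\tau_k\le10R\tau_k$.

Write $Y$ as a sum with one term for each subset batch and one for each draw with replacement. These terms are independent, centered and of constant norm. Each lies in $\mathbf 1^\perp$ and has a law invariant under coordinate permutations. Its covariance is therefore a multiple of the projection onto $\mathbf 1^\perp$, which has rank $n-1$. Since $Y$ is independent of $y_s$, Lemma A.8 shows that step $k$ is open with probability at most $16/n$.

Summing over the groups,
$$\mathbb EW\le\frac{16N\bar\gamma}n+(1+\bar\gamma)\Big(\frac Nm+1\Big)+2S'\le2\cdot10^{-5}\Delta+C_p(c_p\Delta+1).$$
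For small $c_p$, this is at most $\Delta/6000$. Markov's inequality gives (17) with probability at least $0.9$.

*(b) Shuffling.* Let $m'=\lfloor\min\{m,n/2\}\rfloor\ge1$. Cut each epoch into consecutive groups of $m'$ steps, with a possibly shorter last group. There are at most $2N/m'+1$ groups.

Let $s<k$ be open steps in the same group, and let $\tau=\sum_{j=s}^{k-1}\gamma_j$. The indices used in a group are distinct, so
$$\|Y\|^2=\sigma^2\Big(\sum_{j=s}^{k-1}\gamma_j^2-\frac{\tau^2}n\Big)\ge\frac{\sigma^2\tau^2}{2m'}.$$
By (18), $\|Y\|\le18R+4\tau$. Since $\sigma/\sqrt{2m'}\ge8$, we get $\tau\le36R\sqrt{2m'}/\sigma$. Applying this to the first and last open short steps of each group,
$$W\le\Big(\frac{2N}{m'}+1\Big)\Big(\frac{36R\sqrt{2m'}}\sigma+\bar\gamma\Big)\le C_p(c_p\Delta+1).$$
The last inequality uses $N\le2c_p\Delta\min\{\sigma^2,\sqrt n\,\sigma,n\underline\kappa\}$. For small $c_p$, this proves (17) for every sequence of permutations. ∎

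**Proof for Theorem 4.9.** We return to the original scale and first bound $N_{\rm ind}$ from above.

By Lemma A.1 and (4), GD with stepsize $1/(4\ell(G))$ decreases $F$ by at least $\|\nabla F\|^2/(8\ell(G))$ at each step. Its cost is $\mathcal O(Un\kappa)$.

For single-sample SGD, take $1/\gamma=C(\ell(G)+\ell(\sigma)(n+r^2))$ with $C$ large. Suppose $F(w)-F^*\le H$ and $\|\nabla F(w)\|>\epsilon$, and write $u=u(w)$. Lemmas A.1 and A.2 give
$$\mathbb EF(w^+)-F(w)\le-\gamma\|\nabla F(w)\|^2+2\gamma^2\ell(u)u^2\le-\gamma\epsilon^2/2 .$$
Here we used $\ell(u)u^2\le16\max\{\ell(G)\|\nabla F(w)\|^2,\ell(\sigma)\sigma^2\}$.

Let $\tau$ be the first time that one of the two conditions on $w$ fails. Optional stopping gives $\mathbb E\tau\le2\Delta/(\gamma\epsilon^2)$ and $\mathbb P(F(w_\tau)-F^*>H)\le1/8$. So SGD succeeds within $16\Delta/(\gamma\epsilon^2)$ steps with probability at least $3/4$.

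Together with Theorem 4.4 at $\delta=1/2$, this gives
$$N_{\rm ind}=\mathcal O\big(U\min\{\kappa+n+r^2,\ n\kappa\}\big),\qquad N_{\rm shuf}=\mathcal O\big(U(\kappa+nZ+\sqrt n\,r)\big).\tag{19}$$

(i) In the stated ranges, (19) matches Theorem 4.8, up to the factor $Z$ for shuffling.

(ii) We have $\min\{r^2,n\kappa\}\le\sqrt\kappa\,\min\{\sqrt n\,r,n\kappa\}$ and $\min\{r^2,n\kappa\}\le n\kappa$. Part (i) and Theorem 4.8(b) then give the upper bound on the ratio. At $r=\sqrt{n\kappa}$, the ratio is $\Omega\big(n\kappa/(\kappa+nZ+n\sqrt\kappa)\big)$.

(iii) A prescribed $\kappa$ is obtained from $G=(\kappa-1)^{1/p}$ and $\Delta=G^2/(128\kappa)$. For both parameter choices, the hypotheses of Theorem 4.8 hold for large $n$, and $Z=\mathcal O(\sqrt{\log n})$.

For the first choice, (19) and Theorem 4.8 give $N_{\rm shuf}=\Theta(Un^2)$ and $N_{\rm ind}=\Theta(Un^3)$. For the second, Theorem 4.6 gives cost $\mathcal O(Un^3)$, while $N_{\rm ind}=\Theta(Un^4)$.

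(iv) Here $\kappa=1$, and Theorem 4.8(b) gives $N_{\rm shuf}=\Omega(U\min\{r^2,n\})$. Under Lipschitz smoothness the descent inequality holds for steps of any length, so the SGD argument does not need the term $n$ in $1/\gamma$. Hence $N_{\rm ind}=\mathcal O(U\min\{r^2,n\})$. ∎
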